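# Locally Designed Distributed Observers Over Switching Networks: The Case of Nonlinear Systems on Compact Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**—Distributed observers that each agent can design without knowing the other sensors are available for linear systems. This paper constructs one for smooth nonlinear systems whose state stays in a known compact set. We assume a joint observability inequality, which holds for every jointly observable analytic system, and a uniformly jointly strongly connected directed network with bounded weights. The observer is a finite-dimensional, time-invariant differential inclusion. Once its order exceeds a threshold depending on the sensors and the network, it converges from every initial condition at a prescribed exponential rate and tolerates bounded disturbances. Without disturbances, and given the exponent in the inequality, the agents can find a sufficient order online. We also prove that the order cannot be bounded in advance for time-invariant local designs that have a compact convex state set and depend continuously on the sensor. For a constant state in $\mathbb R^n$ and trigonometric sensors of degree $\nu$, the least order of a globally convergent design of this kind lies between $\nu^{n/2}$ and $\nu^n$, up to factors depending on $n$.

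*Index Terms*—Distributed observer, nonlinear systems, decentralized design, switching networks.

## I. Introduction

In distributed state estimation, a group of agents reconstructs a state that none of them may be able to observe alone. This paper treats the nonlinear system

$$
\begin{aligned}
\dot x&=f(x)+w\in\mathbb R^n,\\
y_i&=h_i(x)+v_i\in\mathbb R^{p_i},\qquad i\in\mathcal N:=\{1,\dots,N\},
\end{aligned}\tag{1}
$$

where $f$ and $h_i$ are smooth, agent $i$ measures $y_i$, and $w$ and $v_i$ are disturbances.

Two requirements arise in practice. Links fail, so the network may be connected only when its edges are collected over time. Agents also come and go, so the design should be *local*: agent $i$ should build its algorithm from $f$ and $h_i$, without knowing the other output maps.

Much is known for linear systems. A local design for fixed networks is given in [2]. Results for switching networks assume neutral stability [3], fast switching [4], or a small step size [5], or they use a centralized design [6]. Koo, Lee, and Shim [1] characterize the stability of the observer of [2] when its coupling matrices commute with the system matrix, and they name nonlinear systems as an open direction.

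For nonlinear systems, the observers of [7], [8] use fixed networks and structural conditions on the system. The consensus extended Kalman filter [9] is guaranteed to work for small initial errors. Likelihood consensus [10] exchanges finitely many expansion coefficients and is in general approximate. We know of no local design with global exponential convergence for general jointly observable nonlinear systems, even over a fixed network.

Our starting point is that a commutative structure like that of [1] is always present if the agents exchange cost functions. The system acts on the argument of a cost function, the network acts on the agent index, and the measurements enter only as a source term. Cost functions are infinite-dimensional, however, and ordinary truncation leaves a bias. We therefore truncate so that the error vanishes to high order at the agent's current estimate. The bias then becomes a feedback term with arbitrarily small gain. This leads to three results.

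1. If the state stays in a known compact set, then joint connectivity and a joint observability inequality suffice for global exponential convergence at any prescribed rate, provided the order is large enough (Theorem 1). The system may be chaotic and the switching slow. Analytic systems need no rank condition.
2. Without disturbances, and given the exponent in that inequality, an adaptive law finds a sufficient finite order (Theorem 2).
3. For time-invariant local designs with a compact convex state set and continuous dependence on the sensor, no fixed order gives global convergence for all jointly observable sensors. This holds even for $\dot x=0$ on fixed rings (Theorem 3).

Several ingredients are borrowed. Propagating a cost function goes back to Mortensen [11]; see [12] for its convergence. Averaging such functions over a network appears in [10], [13]. Correcting a surrogate so that it is exact at the current iterate is familiar in optimization [14]. Theorem 3 is in the spirit of impossibility results for decentralized mechanisms and uncoupled dynamics [15], [16].

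Section II states the assumptions. Section III presents the observer and its commutative structure. Section IV proves the theorems, Section V gives an example, and Section VI concludes.

*Notation:* The Euclidean norm is $|\cdot|$, the convex hull is $\operatorname{co}$, and $L_fh$ is the Lie derivative. "Periodic" means $2\pi$-periodic in each variable. For periodic $g$, we write $\|g\|_m^2:=\sum_{|\alpha|\le m}\int_{[-\pi,\pi]^n}|\partial^\alpha g|^2$, with inner product $\langle\cdot,\cdot\rangle_m$. The space $\mathcal T_d$ consists of the real trigonometric polynomials of degree at most $d$ in each variable, so $\dim\mathcal T_d=(2d+1)^n$. The Fourier truncation onto $\mathcal T_d$ is $P_d$. It is orthogonal for every $\langle\cdot,\cdot\rangle_m$.

## II. Preliminaries

### A. Description of the Network

Let $a_{ij}(t)\ge0$ be the weight with which agent $i$ hears agent $j$, with $a_{ii}=0$. Let $\mathcal A(t)=[a_{ij}(t)]$, and let $\mathcal L(t)$ be the corresponding Laplacian.

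**Assumption 1.** The weights are measurable and bounded by $\bar a$. There are $T_c,a_0>0$ such that, for every $t\ge0$, the edges $(j,i)$ with $\int_t^{t+T_c}a_{ij}\ge a_0$ form a strongly connected graph. □

This includes the uniformly jointly strongly connected networks of [1, Def. 3]. Let $\Phi(t,s)$ be the transition matrix of $\dot u=-\mathcal L(t)u$. It is row stochastic for $t\ge s$.

**Proposition 1.** Under Assumption 1, there is $\eta>0$, depending only on $N,\bar a,a_0,T_c$, such that $\Phi_{ij}(t,s)\ge\eta$ for all $i,j$ whenever $t-s\ge(N-1)T_c$. □

*Proof:* Since $N\bar aI-\mathcal L\ge\mathcal A\ge0$ entrywise, the Peano–Baker series gives
$$\Phi(s+T_c,s)\ge e^{-N\bar aT_c}\Big(I+\int_s^{s+T_c}\mathcal A\Big).$$
Thus the diagonal entries, and the entries on the edges of a strongly connected graph, are at least $\eta_0:=e^{-N\bar aT_c}\min\{1,a_0\}$. The set of agents reached from $j$ along these edges grows in each window until it equals $\mathcal N$. Hence all entries of $\Phi(s+(N-1)T_c,s)$ are at least $\eta_0^{N-1}$. Left multiplication by a stochastic matrix preserves this bound. ■

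### B. Joint Observability

Throughout, $x(t)$ lies in a known compact set $X$ for all $t\ge0$. The disturbances are measurable, with $|w|,|v_i|\le\varepsilon\le1$. Let $\mathcal O\supset X$ be a known bounded open set.

**Assumption 2.** There are $T_o,c_o>0$ and an integer $q\ge2$ such that any two solutions $\chi,\chi'$ of $\dot\chi=f(\chi)$ that stay in $\mathcal O$ on $[0,T_o]$ satisfy
$$\sum_{i\in\mathcal N}\int_0^{T_o}|h_i(\chi(s))-h_i(\chi'(s))|^2\,ds\ge c_o|\chi(0)-\chi'(0)|^q.\tag{2}$$
□

No individual agent has to be observable. The inequality follows from the usual notions of observability for the stacked output.

**Proposition 2.** Suppose that system (1) is *jointly observable*, in the sense that the functions $L_f^kh_i$, $k\ge0$, $i\in\mathcal N$, separate the points of an open set $U\supset\overline{\mathcal O}$.

1. If $f$ and all $h_i$ are analytic on $U$, then Assumption 2 holds for some $q$.
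2. If the differentials of these functions have joint rank $n$ everywhere on $U$, then Assumption 2 holds with $q=2$. □

*Proof:* Choose a finite union $K\subset U$ of closed cubes that contains $\overline{\mathcal O}$. Choose $T_o$ so small that solutions starting near $K$ stay in $U$ on $[0,T_o]$. Let $Y(\xi)\in L^2[0,T_o]$ be the stacked output from the initial state $\xi$. Its time derivatives at zero are the Lie derivatives, so $Y$ is injective on $K$.

1) The function $|Y(\xi)-Y(\xi')|_{L^2}^2$ is analytic near $K\times K$, and on $K\times K$ it vanishes only where $\xi=\xi'$. The Łojasiewicz inequality [17, Thm. 6.4] states that continuous subanalytic functions $G_1,G_2$ on a compact subanalytic set, with $G_1^{-1}(0)\subseteq G_2^{-1}(0)$, satisfy $|G_1|\ge c|G_2|^q$ for some $c,q>0$. Apply it with $G_2=|\xi-\xi'|$. Since $K$ is bounded, $q$ can be increased to an integer at least two.

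2) The map $Y$ is $C^1$, and its derivative is injective at each point. Suppose that $|Y(\xi)-Y(\xi')|_{L^2}/|\xi-\xi'|$ tends to zero along a sequence in $K\times K$. A convergent subsequence then yields either two distinct points with the same output or a unit vector in the kernel of the derivative. Both are impossible. ■

## III. Problem Setup

### A. Proposed Distributed Observer Model

Scale the coordinates so that $\overline{\mathcal O}\subset(-\pi,\pi)^n$. Modify $f$ and $h_i$ outside $\overline{\mathcal O}$ to make them smooth and periodic, with all agents using the same $f$. This affects neither (1) nor Assumption 2. Let $\varphi_t$ be the flow of $f$ and $L$ a Lipschitz constant of $f$.

Fix a smooth periodic $\beta\ge0$ with $\beta=0$ on $X$ and $\beta\ge1$ on $\partial\mathcal O$. Agent $i$ assigns to a candidate state $\xi$ the instantaneous cost
$$\ell_i(t,\xi):=|y_i(t)-h_i(\xi)|^2+\beta(\xi).$$

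For $\zeta\in\mathbb R^n$, the functions $\sin(\xi_1-\zeta_1),\dots,\sin(\xi_n-\zeta_n)$ are local coordinates at $\zeta$. Let $J_\zeta g$ be the unique polynomial of total degree less than $q$ in these functions whose derivatives of order less than $q$ agree with those of $g$ at $\zeta$. For $d\ge q$, define the corrected truncation
$$\Pi_{d,\zeta}:=P_d+J_\zeta(I-P_d).$$
It is a projection onto $\mathcal T_d$.

Agent $i$ chooses a *resolution* $d_i\ge q$. It stores an estimate $\hat x_i\in\mathbb R^n$ and a cost function $V_i\in\mathcal T_{d_i}$, whose coefficients it transmits. Its algorithm is

$$
\begin{aligned}
g_i&:=-f\cdot\nabla V_i-\rho V_i+\ell_i+\sum_{j\in\mathcal N}a_{ij}(t)(V_j-V_i),\\
\dot V_i&=\Pi_{d_i,\hat x_i}\,g_i,\\
\dot{\hat x}_i&=f(\hat x_i)+\kappa(x_i^\star-\hat x_i),\qquad x_i^\star\in\operatorname{co}\operatorname*{argmin}_{\xi\in X}V_i(\xi).
\end{aligned}\tag{3}
$$

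The right-hand side is measurable in $t$ and upper semicontinuous in the state. It has nonempty compact convex values and grows at most linearly. Hence solutions exist on $[0,\infty)$ [18, §7]. Our results concern all solutions.

To choose the gains, set $m:=q+n+2$. There is $c_f$, depending only on $f$ and $m$, such that every smooth periodic $V$ satisfies
$$\|f\cdot\nabla V\|_{m-1}\le c_f\|V\|_m,\qquad|\langle V,f\cdot\nabla V\rangle_m|\le c_f\|V\|_m^2.\tag{4}$$
Both bounds follow from the Leibniz rule. In the second, the terms of highest order are handled by $\int\partial^\alpha V\,f\cdot\nabla\partial^\alpha V=-\frac12\int(\operatorname{div}f)|\partial^\alpha V|^2$. For a desired decay rate $r>0$, take
$$\rho:=c_f+q(L+r+1)+1,\qquad\kappa:=2(L+r).\tag{5}$$
Given $q$ and $d_i$, the algorithm involves no other agent's output map and no global network parameter.

### B. The Objective and First Estimates

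The objective is to bound $\tilde x_i:=\hat x_i-x$. Assumptions 1 and 2 are in force through Section IV-B. The letters $C$ and $c$ denote positive constants that may change from line to line. They may depend on $f$, the $h_i$, $X$, $\mathcal O$, $\beta$, $N$, $r$, and the constants in the assumptions. They do not depend on the resolutions, the initial conditions, or the disturbances.

We allow each $d_i$ to be a nondecreasing piecewise constant function of time, and we write $\underline d:=\min_id_i(0)$.

**Proposition 3.** For every smooth periodic $g$, every $d\ge q$, and all $\xi,\zeta\in\mathbb R^n$,
$$\|\Pi_{d,\zeta}g-P_dg\|_m\le\frac Cd\|g\|_{m-1},\tag{6}$$
$$|(g-\Pi_{d,\zeta}g)(\xi)|\le\frac Cd\|g\|_{m-1}|\xi-\zeta|^q.\tag{7}$$
□

*Proof:* Let $g':=(I-P_d)g$. It contains only frequencies larger than $d$, and $m-2>q+n/2$. The Sobolev embedding therefore gives
$$\|g'\|_{C^q}\le C\|g'\|_{m-2}\le Cd^{-1}\|g\|_{m-1}.$$
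The operator $J_\zeta$ is a translate of $J_0$, which is bounded from $C^q$ to the fixed finite-dimensional space $\mathcal T_q$. Hence $\|J_\zeta g'\|_m+\|J_\zeta g'\|_{C^q}\le C\|g'\|_{C^q}$, which proves (6). The derivatives of $g-\Pi_{d,\zeta}g=g'-J_\zeta g'$ of order less than $q$ vanish at $\zeta$. Taylor's theorem gives (7). ■

The cost functions remain uniformly smooth, however poor the estimates are. Let $Z_0:=\max_i(\|V_i(0)\|_m+|\hat x_i(0)|)$.

**Proposition 4.** There is a constant $d_0$ such that, if $\underline d\ge d_0$, then
$$\|V_i(t)\|_m+|\hat x_i(t)|\le2Z_0e^{-rt}+C,\qquad\forall t\ge0,\ i\in\mathcal N.$$
□

*Proof:* Let $\bar V:=\max_i\|V_i\|_m$. The outputs are bounded, so $\|\ell_i\|_m\le C$, and (4) gives $\|g_i\|_{m-1}\le C(\bar V+1)$. Since $V_i\in\mathcal T_{d_i}$,
$$\langle V_i,\dot V_i\rangle_m=\langle V_i,g_i\rangle_m+\langle V_i,(\Pi_{d_i,\hat x_i}-P_{d_i})g_i\rangle_m.$$
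If $i$ attains the maximum, then $\langle V_i,V_j-V_i\rangle_m\le0$ for all $j$. By (4) and (6), almost everywhere,
$$\dot{\bar V}\le(c_f-\rho)\bar V+C+C\underline d^{-1}(\bar V+1).$$
For large $\underline d$, the right-hand side is at most $-r\bar V+C$. Also, $\frac d{dt}|\hat x_i|\le-\kappa|\hat x_i|+C$ with $\kappa\ge r$. Integrating both inequalities proves the claim. ■

Suppose that $\underline d\ge d_0$, and set $t_0:=r^{-1}\log(1+Z_0)$. For $t\ge t_0$, we have $\|V_i\|_m+|\hat x_i|\le C$. By (7), the truncation error $R_i:=g_i-\Pi_{d_i,\hat x_i}g_i$ then satisfies
$$|R_i(t,\xi)|\le\delta|\xi-\hat x_i(t)|^q,\qquad\delta:=C/\underline d.\tag{8}$$
From here through Proposition 6, time is measured from $t_0$.

### C. Commutative Structure of the Cost Dynamics

The operator $-f\cdot\nabla$ acts on $\xi$, while $\mathcal L(t)$ acts on the agent index. They commute for every $f$, so their effects separate, as in [1, Sec. IV-A].

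To be precise, fix $t$ and $\xi$, and set $\chi(s):=\varphi_{s-t}(\xi)$ and $u_j(s):=V_j(s,\chi(s))$. By (3),
$$\dot u_j=-\rho u_j-(\mathcal L(s)u)_j+(\ell_j-R_j)(s,\chi(s)).$$
Variation of constants gives

$$
\begin{aligned}
V_i(t,\xi)={}&e^{-\rho t}\sum_j\Phi_{ij}(t,0)V_j(0,\chi(0))\\
&+\sum_j\int_0^te^{-\rho(t-s)}\Phi_{ij}(t,s)(\ell_j-R_j)(s,\chi(s))\,ds.
\end{aligned}\tag{9}
$$

The agents' cost functions need not agree with one another. It will suffice that each gives positive weight to the past measurements of every agent. This is why slow switching causes no difficulty.

## IV. Convergence Analysis

### A. Global Exponential Convergence

Denote the contribution of the instantaneous costs to (9) by
$$W_i(t,\xi):=\sum_j\int_0^te^{-\rho(t-s)}\Phi_{ij}(t,s)\,\ell_j(s,\varphi_{s-t}(\xi))\,ds.$$
Let $H:=T_o+(N-1)T_c$. Gronwall's inequality, applied backward in time, gives
$$|\varphi_{s-t}(\xi)-x(s)|\le e^{(L+1)(t-s)}\big(|\xi-x(t)|+\varepsilon\big),\qquad0\le s\le t.\tag{10}$$

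**Proposition 5.** For all $i\in\mathcal N$, $t\ge H$, and $\xi\in X$,
$$W_i(t,x(t))\le C\varepsilon^2,\qquad W_i(t,\xi)+W_i(t,x(t))\ge c|\xi-x(t)|^q.$$
□

*Proof:* Let $\chi(s):=\varphi_{s-t}(\xi)$ and $\chi'(s):=\varphi_{s-t}(x(t))$. Since $\beta\ge0$ vanishes on $X$, so does its gradient, and thus $\beta\le C\operatorname{dist}(\cdot,X)^2$. By (10),
$$\ell_j(s,\chi'(s))\le Ce^{2(L+1)(t-s)}\varepsilon^2.$$
The first bound follows because $\Phi$ is stochastic and $\rho\ge2(L+1)+1$.

For the second bound, suppose first that $\chi$ or $\chi'$ is outside $\mathcal O$ at some time in $[t-H,t]$. That solution ends in $X$, so it meets $\partial\mathcal O$, where $\beta\ge1$. Since $f\cdot\nabla\beta$ is bounded, the integral of $\beta$ along it over $[t-H,t]$ is at least a positive constant. Hence $W_i(t,\xi)+W_i(t,x(t))\ge c$, which suffices because $X$ is bounded.

Now suppose that both solutions stay in $\mathcal O$ on $[t-H,t]$. We have
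$$\ell_j(s,\chi)+\ell_j(s,\chi')\ge\tfrac12|h_j(\chi)-h_j(\chi')|^2.$$
On $[t-H,t-H+T_o]$, Proposition 1 gives $\Phi_{ij}(t,s)\ge\eta$. By (2), the sum in question is at least
$$\tfrac12\eta c_oe^{-\rho H}|\chi(t-H)-\chi'(t-H)|^q\ge\tfrac12\eta c_oe^{-(\rho+qL)H}|\xi-x(t)|^q.\qquad\blacksquare$$

Next we show that the minimizers improve on the past estimates. Define
$$E(t):=\sup_{0\le s\le t}e^{-r(t-s)}\max_j|\tilde x_j(s)|.$$

**Proposition 6.** There is a constant $d^\ast\ge d_0$ such that, if $\underline d\ge d^\ast$, then
$$|x_i^\star(t)-x(t)|\le\tfrac14E(t)+C\big(e^{-rt}+\varepsilon^{2/q}\big),\qquad\forall t\ge0.\tag{11}$$
□

*Proof:* By convexity, it suffices to bound $\Delta:=|\xi-x(t)|$ for a minimizer $\xi$ of $V_i(t,\cdot)$ on $X$. For $t<H$, the bound follows from $\Delta\le\operatorname{diam}X$. Let $t\ge H$. By (10), for $\xi'\in\{\xi,x(t)\}$,
$$|\varphi_{s-t}(\xi')-\hat x_j(s)|\le e^{(L+r+1)(t-s)}\big(\Delta+\varepsilon+E(t)\big).$$
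Using (5) and (8) in (9), we obtain
$$|V_i(t,\xi')-W_i(t,\xi')|\le\delta\big(\Delta+\varepsilon+E(t)\big)^q+Ce^{-qrt}.$$
Since $V_i(t,\xi)\le V_i(t,x(t))$, Proposition 5 gives
$$c\Delta^q\le2\delta\big(\Delta+\varepsilon+E(t)\big)^q+C\big(e^{-qrt}+\varepsilon^2\big).$$
Choose $d^\ast$ so that $2\delta/c\le5^{-q}$. Taking $q$th roots yields
$$\Delta\le\tfrac15\big(\Delta+\varepsilon+E(t)\big)+C\big(e^{-rt}+\varepsilon^{2/q}\big).$$
As $\varepsilon\le\varepsilon^{2/q}$, this proves (11). ■

A small-gain argument now gives the main result, stated in the original time.

**Theorem 1.** Suppose that $x(t)\in X$ for all $t\ge0$, that $|w|,|v_i|\le\varepsilon\le1$, and that Assumptions 1 and 2 hold. For any $r>0$, there are $d^\ast$ and $M$ such that, whenever $d_i\ge d^\ast$ for each $i\in\mathcal N$, every solution of (3) with gains (5) satisfies
$$|\hat x_i(t)-x(t)|\le M(1+Z_0)e^{-rt}+M\varepsilon^{2/q},\qquad\forall t\ge0,\ i\in\mathcal N.\tag{12}$$
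The constants do not depend on the initial conditions or the disturbances. They depend on the network only through $N,\bar a,a_0,T_c$. □

*Proof:* First measure time from $t_0$. By (3), almost everywhere,
$$\tfrac d{dt}|\tilde x_i|\le-(\kappa-L)|\tilde x_i|+\kappa|x_i^\star-x|+\varepsilon.$$
The function $S(t):=e^{rt}E(t)$ is nondecreasing. Since $\kappa-L-r=\kappa/2$, inequality (11) gives
$$\tfrac d{dt}\big(e^{rt}|\tilde x_i|\big)\le-\tfrac\kappa2e^{rt}|\tilde x_i|+\tfrac\kappa4S(t)+C\big(1+e^{rt}\varepsilon^{2/q}\big).$$
The forcing terms are nondecreasing and $|\tilde x_i(0)|\le C$, so
$$e^{rt}|\tilde x_i(t)|\le\tfrac12S(t)+C\big(1+e^{rt}\varepsilon^{2/q}\big).$$
Taking the supremum over agents and earlier times gives $S(t)\le2C(1+e^{rt}\varepsilon^{2/q})$.

Return to the original time. Because $e^{rt_0}=1+Z_0$, this is (12) for $t\ge t_0$. For $t\le t_0$, we have $(1+Z_0)e^{-rt}\ge1$, and (12) follows from Proposition 4. ■

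By Proposition 2, the theorem applies to every jointly observable analytic system evolving in a known compact set. Under the rank condition, $q=2$ and the asymptotic error is linear in the disturbance bound. Since initial conditions are arbitrary, no reinitialization is needed when an agent joins or leaves, provided the new network meets the assumptions and its threshold.

**Remark 1.** Observability cannot be dropped. Two distinct undisturbed solutions stay at least a constant times $e^{-Lt}$ apart. If they remain in $X$ and produce the same outputs, no observer converges to both at a rate $r>L$. □

**Remark 2.** Like the centralized result of [19], Theorem 1 is an existence theorem. Each agent has $(2d_i+1)^n+n$ states and must minimize a trigonometric polynomial globally. The threshold supplied by the proof is conservative. Unbounded trajectories, which the linear theory of [1] admits, are not covered. □

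### B. Choosing the Order Online

The threshold $d^\ast$ depends on global data, as does the threshold on the coupling gain in [2]. Following the adaptive approach of that paper, we let the agents raise their resolutions in response to observed inconsistencies. Agent $i$ can evaluate
$$\psi_i:=|y_i-h_i(\hat x_i)|+|x_i^\star-\hat x_i|+\operatorname{dist}(\hat x_i,X)+\sum_ja_{ij}|\hat x_j-\hat x_i|.$$
For $0\le\lambda<r$, it sets

$$
\begin{aligned}
\dot\gamma_i&=e^{\lambda t}\psi_i+\sum_ja_{ij}\max\{\gamma_j-\gamma_i,0\},\qquad\gamma_i(0)\ge0,\\
d_i&=q+\lfloor\gamma_i\rfloor.
\end{aligned}\tag{13}
$$

New Fourier coefficients start at zero. The estimates, and hence the $\psi_i$, are bounded at every resolution. Thus only finitely many increments occur in finite time, and solutions can be continued on $[0,\infty)$.

**Theorem 2.** Suppose that $x(t)\in X$ for all $t\ge0$, that $\varepsilon=0$, and that Assumptions 1 and 2 hold, with $q$ known to the agents. Along every solution of (3), (5), and (13), each $d_i$ is eventually constant, and
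$$\lim_{t\to\infty}e^{\lambda t/(q-1)}|\hat x_i(t)-x(t)|=0,\qquad\forall i\in\mathcal N.$$
□

*Proof:* Each $\gamma_i$ is nondecreasing. Suppose that the set $\mathcal I$ of agents with $\gamma_i\to\infty$ is nonempty. If $\mathcal I\ne\mathcal N$, then every window of length $T_c$ contains an edge leaving $\mathcal I$ with integrated weight at least $a_0$. For large $t$, the sum $\sum_{i\notin\mathcal I}\gamma_i$ therefore increases by at least $a_0$ per window, which is impossible.

So $\mathcal I=\mathcal N$, and eventually all $d_i\ge d^\ast$. Theorem 1 was proved for nondecreasing resolutions. Applied from that time onward, it and (11) give $\psi_i=O(e^{-rt})$. But $\frac d{dt}\max_i\gamma_i\le e^{\lambda t}\sum_i\psi_i$, which is then integrable, a contradiction. Hence all $\gamma_i$ are bounded, and
$$\Psi(t):=\sum_i\int_t^\infty\psi_i(s)\,ds=o(e^{-\lambda t}).$$

The final resolutions may be below $d^\ast$, so we deduce convergence directly from $\Psi$. Fix $t$, and consider $\chi_j(s):=\varphi_{s-t}(\hat x_j(t))$ on $[t,t+\max\{T_o,T_c\}]$. By (3) and Gronwall's inequality, $|\hat x_j-\chi_j|\le C\Psi(t)$ on this interval.

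For each edge with $\int_t^{t+T_c}a_{ij}\ge a_0$, there is a time in the interval at which $|\hat x_i-\hat x_j|\le\Psi(t)/a_0$. Hence $|\chi_i-\chi_j|\le C\Psi(t)$ throughout the interval. Strong connectivity extends this bound to all pairs $i,j$. Consequently,
$$\sum_j\int_t^{t+T_o}|h_j(x)-h_j(\chi_i)|\,ds\le C\Psi(t).$$
Each integrand is also at most $C|\tilde x_i(t)|$.

The function $\operatorname{dist}(\hat x_i,X)$ is integrable and Lipschitz, so it tends to zero. Thus $\chi_i$ stays in $\mathcal O$ for large $t$. Then (2) gives $c_o|\tilde x_i(t)|^q\le C|\tilde x_i(t)|\Psi(t)$, which proves the claim. ■

Under the rank condition, the agents therefore attain any prescribed rate $\lambda$ without knowing $N$, the other sensors, or the constants $T_c,a_0,\bar a,T_o,c_o$.

### C. Necessity of a Growing Order

For a constant state and linear sensors, order $n$ suffices for every jointly observable family [1, Thm. 3]. We show that nonlinear sensors behave differently.

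Let $f=0$, $\varepsilon=0$, $X=[-\frac12,\frac12]^n$, and $\mathcal O=(-1,1)^n$. For $\nu\ge2$, let $\mathcal H_\nu$ be the set of maps $h:\mathbb R^n\to\mathbb R^{(n+1)^2}$ with components in $\mathcal T_\nu$ and $\sup|h|\le1$.

**Definition 1.** A *local design of order $k\ge1$* consists of a nonempty compact convex set $\Omega\subset\mathbb R^k$, a readout $G:\Omega\to\mathbb R^n$, and an upper semicontinuous set-valued map $F(z,z',h,y)$. The map $F$ is defined for $z,z'\in\Omega$, $h\in\mathcal H_\nu$, and $|y|\le1$. Its values are compact convex sets that meet the tangent cone of $\Omega$ at $z$. On a directed ring, the agents run
$$\dot z_i\in F(z_i,z_{i-1},h_i,y_i),\qquad\hat x_i=G(z_i),$$
with indices modulo $N$. The design *serves* $\mathcal H_\nu$ if all estimates converge to $x$ along every solution in $\Omega^N$, for every $N\ge2$, every $x\in X$, and all $h_1,\dots,h_N\in\mathcal H_\nu$ satisfying Assumption 2 with $q=2$. □

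This class includes every continuous vector field that leaves $\Omega$ invariant. An agent may transmit its entire state and use its entire output map.

Assume $\nu\ge3$ for the following construction. Take a product grid $x^1,\dots,x^D$ in $X$ with the same $\nu-1$ values in each coordinate, so $D=(\nu-1)^n$. Write $s:=(\sin\xi_1,\dots,\sin\xi_n)$. Let $p$ be a polynomial of degree $\nu-1$ whose roots are the sines of the grid values. Let $\Lambda_l(s)$ be the tensor-product Lagrange polynomials of the grid.

For $\omega$ in the standard simplex $\Sigma\subset\mathbb R^D$, define
$$h_\omega:=c_\nu\Big(p(s_1),\dots,p(s_n),\sum_l\big(\max_j\omega_j-\omega_l\big)\Lambda_l(s)\Big)\otimes(1,s).$$
Here $c_\nu>0$ is small enough that $h_\omega\in\mathcal H_\nu$ for all $\omega$. The zeros of $h_\omega$ in $U:=(-\frac\pi2,\frac\pi2)^n$ are the points $x^l$ with $l$ in
$$Z(\omega):=\{l:\omega_l=\max_j\omega_j\}.$$

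Suppose that finitely many sets $Z(\omega^i)$ have intersection $\{l\}$. At each point of $U$ other than $x^l$, the coordinates of $s$ are ratios of output components with a nonzero denominator. At $x^l$, all outputs vanish and the functions $p(s_a)$ have independent differentials. The stacked output is thus an injective immersion on $U$. By Proposition 2, these sensors satisfy Assumption 2 with $q=2$.

For a given design, record the sensors for which $z$ is a state of rest:
$$\mathcal R(z):=\{\omega\in\Sigma:0\in F(z,z,h_\omega,0)\}.$$
This set-valued map has a closed graph.

**Proposition 7.** If a design of order $k$ serves $\mathcal H_\nu$ and $D>(k+1)(2k+1)$, then there is a continuous map $\omega:\Omega\to\Sigma$ with $\omega(z)\notin\mathcal R(z)$ for all $z\in\Omega$. □

*Proof:* *Step 1: Partners.* Fix $z$. Call $l$ *exceptional* if $x^l=G(z)$. At most one index is exceptional. We claim that every other index $l$ has a partner $\iota_z(l)\ne l$ such that
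$$\omega\in\mathcal R(z),\quad l\in Z(\omega)\quad\Longrightarrow\quad\iota_z(l)\in Z(\omega).\tag{14}$$
Otherwise, for each $l'\ne l$, there is $\omega^{l'}\in\mathcal R(z)$ with $l\in Z(\omega^{l'})$ and $l'\notin Z(\omega^{l'})$. Place these $D-1$ sensors on a ring and let $x=x^l$. They satisfy Assumption 2 with $q=2$, and all measurements are zero. Yet $z_i\equiv z$ is a solution with a wrong estimate, a contradiction.

*Step 2: Avoiding $\mathcal R$ locally.* The cycles of $\iota_z$ are disjoint and have length at least two. Select a pair of indices from each cycle. Let $K_z$ be the union of the faces of $\Sigma$ whose vertex sets contain neither the exceptional index nor a selected pair.

If $\omega\in K_z\cap\mathcal R(z)$, then $Z(\omega)$ is nonempty and has no exceptional index. By (14), it is closed under $\iota_z$. It therefore contains a cycle and hence a selected pair, which is impossible. So $K_z\cap\mathcal R(z)=\emptyset$. Since $K_z$ is compact and $\mathcal R$ has a closed graph, $z$ has a neighborhood $U_z$ in $\Omega$ such that
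$$K_z\cap\mathcal R(z')=\emptyset,\qquad\forall z'\in U_z.\tag{15}$$

*Step 3: Overlaps.* The compact set $\Omega$ has covering dimension at most $k$. Hence there is a finite partition of unity $(\theta_a)$ in which each $\theta_a$ vanishes outside some $U_{z_a}$ and at most $k+1$ terms are positive at any point. It defines a continuous map $\theta$ from $\Omega$ into a simplicial complex $Q$ of dimension at most $k$, whose vertices are the indices $a$.

For a face $A$ of $Q$, let $K(A):=\bigcap_{a\in A}K_{z_a}$. This is the clique complex of a graph with at least $D-k-1>2k(k+1)$ vertices. Each vertex is nonadjacent to at most $k+1$ others. Thus any $2k$ or fewer vertices lie in the closed neighborhood of some vertex. By the lemma in the Appendix, $K(A)$ is $(k-1)$-connected.

*Step 4: Gluing.* A simplex of the barycentric subdivision of $Q$ is a chain $A_1\subset\cdots\subset A_j$ of faces. Assign to it the set $K(A_1)$. The sets assigned to its own faces are contained in $K(A_1)$. By $(k-1)$-connectedness, we can extend over one skeleton after another to obtain a continuous map $B:Q\to\Sigma$ that sends each simplex into its assigned set.

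Define $\omega:=B\circ\theta$. Given $z$, take the chain whose simplex contains $\theta(z)$ in its relative interior, and pick $a\in A_1$. Then $\theta_a(z)>0$, so $z\in U_{z_a}$. Also $\omega(z)\in K_{z_a}$. By (15), $\omega(z)\notin\mathcal R(z)$. ■

**Theorem 3.** For $\nu\ge3$, the least order $k_{\min}$ of a local design that serves $\mathcal H_\nu$, in the sense of Definition 1, satisfies
$$\frac{(\nu-1)^{n/2}}{\sqrt2}-1\le k_{\min}\le(4\nu+1)^n+n.$$
In particular, no fixed order serves every $\mathcal H_\nu$, even when $n=1$. □

*Proof:* We use the equilibrium theorem [20, Thm. 3.2.1]. It states that an upper semicontinuous map on a nonempty compact convex set has a zero if its values are compact convex sets that meet the tangent cones.

Suppose that a design of order $k$ serves $\mathcal H_\nu$ and $D>(k+1)(2k+1)$. Take $\omega$ from Proposition 7. The map $z\mapsto F(z,z,h_{\omega(z)},0)$ satisfies the hypotheses above, so it has a zero $z$. This means $\omega(z)\in\mathcal R(z)$, a contradiction. Hence $(\nu-1)^n\le(k+1)(2k+1)\le2(k+1)^2$.

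For the upper bound, use (3) with $q=2$ and $d_i=2\nu$. Since $f=0$, no solution leaves $\mathcal O$, so we may take $\beta=0$. Then $g_i\in\mathcal T_{2\nu}$ and no truncation occurs. The proof of Theorem 1 applies with $\delta=0$ and without a threshold. This observer fits Definition 1 with $\Omega=\{V\in\mathcal T_{2\nu}:\|V\|_m\le b\}\times X$, where $\rho b$ bounds $\||y-h|^2\|_m$ over all admissible $h$ and $y$. ■

**Remark 3.** The lower bound concerns convergence from every initial state within the class of Definition 1. It does not exclude smaller designs that use clocks, identifiers, randomization, or other state spaces, or that converge only almost globally. We have not closed the gap between the exponents $n/2$ and $n$. □

## V. Illustrative Example

Take the measurement pattern of the platoon in [1, Sec. V], and replace the vehicles by three Rössler oscillators:
$$\dot x_{i1}=-x_{i2}-x_{i3},\qquad\dot x_{i2}=x_{i1}+0.2x_{i2},\qquad\dot x_{i3}=0.2+x_{i3}(x_{i1}-5.7),$$
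$$y_1=x_{12},\qquad y_2=x_{22}-x_{12},\qquad y_3=x_{32}-x_{22}.$$
Consider any solution that stays in a known compact set. Let the network alternate between the edge sets $\{(1,2),(2,3)\}$ and $\{(3,1)\}$, with unit weights and any fixed switching period. Each agent is blind to at least one oscillator, and neither graph is strongly connected.

Assumption 1 holds because the union of the two graphs is a ring. The outputs determine each $x_{i2}$, and
$$x_{i1}=\dot x_{i2}-0.2x_{i2},\qquad x_{i3}=-\ddot x_{i2}+0.2\dot x_{i2}-x_{i2}.$$
The state is thus a linear function of the outputs and their first two derivatives. Proposition 2 gives Assumption 2 with $q=2$. By Theorem 1, a sufficient resolution achieves any prescribed decay rate. By Theorem 2, in the absence of disturbances the agents can find such a resolution without knowing the switching period or each other's sensors.

Now replace $y_3$ by $(x_{32}-x_{22})^3$. Wherever oscillators 2 and 3 have equal states, all Lie derivatives of this output have zero differential. The linearization along such a solution is not jointly observable. The system is nevertheless analytic and jointly observable, since cubing is injective. Theorem 1 therefore still gives exponential convergence, with a larger $q$.

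## VI. Conclusion

For smooth systems evolving in a known compact set, joint connectivity and the observability inequality (2) suffice for a finite-dimensional distributed observer with local design and global exponential convergence at any prescribed rate. The commutative structure comes from exchanging cost functions, and exact convergence comes from correcting their truncation at the current estimate. The order can be tuned online when there are no disturbances and $q$ is known. Within the class of Definition 1, it must grow with the complexity of the sensors. Unbounded trajectories, adaptation under noise, and the exact exponent in Theorem 3 remain open.

## Appendix

The following lemma is known; see [21] for its homological form. We include the standard argument by nerves. A space is $j$-connected if it is nonempty and every map into it from a sphere of dimension at most $j$ extends to the ball.

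**Lemma.** Let $k\ge0$. If every set of at most $2k$ vertices of a nonempty finite graph lies in the closed neighborhood of some vertex, then the clique complex of the graph is $(k-1)$-connected. □

*Proof:* We use the nerve theorem [22, Thm. 10.6]. Suppose that a complex is covered by finitely many subcomplexes whose nonempty $j$-fold intersections are $(k-j)$-connected for every $j\ge1$. Then the complex is $(k-1)$-connected if and only if the nerve of the cover is.

We argue by induction on $k$. The case $k=0$ asserts only nonemptiness. For $k\ge1$, cover the clique complex by the closed stars of its vertices. Each star is a cone and hence contractible.

An intersection of $j$ stars is the clique complex on the common closed neighborhood of their centers. For $2\le j\le2k$, this graph is nonempty, and any $2k-j$ or fewer of its vertices lie in the closed neighborhood of one of its own vertices. By induction, the intersection is $(k-\lceil j/2\rceil-1)$-connected, and therefore $(k-j)$-connected. For $j>2k$, nothing is required.

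Any $2k$ or fewer stars intersect, so the nerve contains the full $(2k-1)$-skeleton of the simplex on its vertices. It is thus $(2k-2)$-connected, and $2k-2\ge k-1$. ■
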